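# Dual distance replaces coherence: sparse recovery with arbitrary linear codes

Claude

*Autonomous unpublished manuscript*

## I. Introduction: coherence and sparse recovery

Let $x\in\mathbb R^N$ have $k$ nonzero entries, and let $\Phi$ be an $m\times N$ matrix with unit columns $\phi_j$. Given the sketch $\Phi x$, the linear programming decoder solves
$$\min\|x'\|_1\quad\text{subject to}\quad \Phi x'=\Phi x. \tag{1}$$
For a fixed matrix and a random signal, this decoder and its noisy version, the Lasso, can handle sparsity $k$ close to $m$. The standard proofs [5], [17] require the *coherence* $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ to be $O(1/\log N)$ or smaller. The analysis of Delsarte–Goethals matrices in [4] and the recent phase transition theorem of [8], in which $N$ is proportional to $m$, also concern incoherent columns.

Mazumdar and Barg [14] took the columns from a binary code and proposed to replace coherence by the dual distance $d^\perp$ of the code. Their sufficient condition for the Lasso, stated for $d^\perp>l$, needs $m$ to be at least of order $lkN^{2/l}\log N$. The Rao bound gives $N^{2/l}\ge 2m/l$, so this condition cannot hold for large $N$. In later work, Barg, Mazumdar and Wang [1] derived the statistical restricted isometry property from the dual distance, and noted that they could draw no conclusion from it about linear programming decoders.

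We show that the proposal of [14] is correct for linear codes, and we find the dual distance that it requires. **For every binary linear code with $d^\perp\ge5$, the Lasso has squared prediction error $k\sigma^2m^{o(1)}$ on generic $k$-sparse signals.** Here $\sigma^2$ is the noise variance, $k$ may be as large as $m^{1-o(1)}$, and $N$ is restricted only by $\log\log N=o(\sqrt{\log m})$. Least squares on the true support has error $k\sigma^2$. Nothing is assumed about the minimum distance, so columns may be almost parallel.

The statement is false for $d^\perp=4$, and it is false for nonlinear codes of any fixed dual distance. We also show that, for linear codes of polynomial size with $d^\perp\ge7$, the coherence threshold for exact recovery by (1) is $1/2$.

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean or operator norm.

## II. Generic signals and the Lasso estimator

We use the signal model of [5], [14].

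*Definition 1 (Generic signal):* A $k$-sparse signal is *generic* if its support is a uniformly random $k$-subset of $[N]$ and the signs of its nonzero entries are independent and uniform. The magnitudes are arbitrary.

Let $y=\Phi x+z+\xi$, where $z\sim\mathcal N(0,\sigma^2I_m)$ is independent of the support and signs. The vector $\xi$ is arbitrary; for instance, it may be the sketch of the tail of an approximately sparse signal. A Lasso estimate $\hat x$ is any minimizer of
$$\tfrac12\|y-\Phi x'\|^2+\lambda\sigma\|x'\|_1. \tag{2}$$

For $\xi=0$, Candès and Plan [5] proved that $\|\Phi\hat x-\Phi x\|^2=O(k\sigma^2\log N)$ for generic signals, provided that $\mu\log N$ and $k\|\Phi\|^2(\log N)/N$ are small. For arbitrary matrices and signals, the Lasso obeys no bound of this kind [20]. Chandrasekaran, Meka and Stavropoulos [6] treat arbitrary matrices and random supports with a different estimator. Up to logarithms, their bound is $k^2\sigma\|\Phi x\|$, which grows with the signal. For $k=1$, the symmetry of a vertex-transitive polytope can replace incoherence [7]. We know of no earlier bound nearly linear in $k$ for the class of matrices considered here.

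We will use the following standard fact (compare [15]).

*Lemma 1:* If $\Phi^Tw\in\lambda\sigma\,\partial\|x\|_1$, then $\|\Phi\hat x-\Phi x\|\le\|y-\Phi x-w\|$.

*Proof:* Put $\Delta=\Phi(\hat x-x)$. We have $\Phi^T(y-\Phi\hat x)\in\lambda\sigma\,\partial\|\hat x\|_1$. Monotonicity of the subdifferential gives $\langle y-\Phi x-w-\Delta,\Delta\rangle\ge0$. ∎

## III. Sampling matrices from linear codes

We regard a binary linear $(m,N)$ code $\mathcal C$ as a subgroup of $\{\pm1\}^m$ under coordinatewise multiplication. Its sampling matrix $\Phi$ has the columns $c/\sqrt m$, $c\in\mathcal C$. For any code, linear or not, $d^\perp>l$ means that every $l$ coordinates of a random codeword are independent uniform signs [13].

For $m\ge16$, $1\le k\le m$ and a sufficiently large absolute constant $C$, put
$$\Lambda=(\log N)^{C\log\left(\frac{2\log N}{\log 2k}\right)}\times\begin{cases}1,& d^\perp\ge13,\\ m^{C/\sqrt{\log\log m}},&5\le d^\perp\le12.\end{cases}$$
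Thus $\Lambda=m^{o(1)}$ whenever $\log\log N=o(\sqrt{\log m})$. If $d^\perp\ge13$, then $\Lambda\le(\log N)^{O(\log\log N)}$, and $\Lambda$ is polylogarithmic when $k$ is at least a fixed power of $N$.

The following is our main result.

*Theorem 1:* Let $\mathcal C$ be any linear $(m,N)$ code with $d^\perp\ge5$. Let $0<\epsilon<1$ and $k\le\epsilon m/\Lambda$, and let $x$ be a generic $k$-sparse signal. With probability at least $1-\epsilon$, the following statements hold for all magnitudes of the nonzero entries of $x$.

1. For every $\lambda\ge\sqrt\Lambda$ and every $\xi$,
$$\|\Phi\hat x-\Phi x\|\le\sigma\sqrt k\,\big(4\lambda+\sqrt{\Lambda/\epsilon}\big)+\|\xi\|.$$
2. The signal $x$ is a minimizer of (1), and every extreme point of the set of minimizers has at most $k\Lambda/\epsilon$ nonzero entries.

Part 2 links the decoder to the statistical unique recovery property of [14]. On the event of the theorem, if $x$ is the only $(k\Lambda/\epsilon)$-sparse vector with its sketch, then (1) returns $x$.

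Exact recovery needs a hypothesis beyond dual distance. The next theorem gives one in terms of the weights of the code.

*Theorem 2:* Fix $\kappa>0$ and $0<\eta<1/2$. Let $\mathcal C$ be linear with $d^\perp\ge7$, $N\le m^\kappa$ and $\mu\le\frac12-\eta$. If $k\le m^{1-\eta}$, then a generic $k$-sparse signal is the unique minimizer of (1) with probability $1-o(1)$ as $m\to\infty$.

The condition $\mu<1/2$ says that all nonzero weights lie strictly between $m/4$ and $3m/4$. For particular codes, our method gives exact recovery even as $\mu\to1$.

*Theorem 3:* There is an absolute constant $\gamma_0>0$ with the following property. Let $m=2^\nu$ and $3\le r\le\gamma_0\sqrt{\nu/\log\nu}$. Let $\mathcal C$ consist of the words of the Reed–Muller code $RM(r,\nu)$ with zero constant term, so that $\mu=1-2^{1-r}$. Then a generic $k$-sparse signal is the unique minimizer of (1) with probability at least $1-2k(\log 2N)^6/m$.

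Section VII shows that linearity and the number 5 in Theorem 1, and the number $1/2$ in Theorem 2, cannot be relaxed. We do not claim that $\Lambda$ is optimal. It exceeds the factor $\log N$ known for incoherent matrices, and our $\lambda$ is correspondingly larger.

The proofs split the *rows* of $\Phi$ into a few blocks, on each of which dense sets of coordinates have almost full rank. We construct an exact dual certificate on each block and add the certificates. The decoders do not use the partition.

## IV. Regular blocks of coordinates

Let $G=\mathcal C\cup(-\mathcal C)$ and $|G|=2^D$, so that $D\le\log2N$. The code $G$ is linear, and its dual distance is at least that of $\mathcal C$. Only the dual distance of $G$ enters the proofs.

Identify the coordinates with the columns of a generator matrix of $G$. They become distinct nonzero points of $\mathbb F_2^D$, and codewords become characters. For $S\subset[m]$, let $\operatorname{rk}S$ be the dimension of the span of $S$. The restricted code $G_S$ has $2^{\operatorname{rk}S}$ words. Write
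$$f_S(b)=\frac1{|S|}\sum_{t\in S}b_t,\qquad \operatorname{supp}b=\{t:b_t=-1\}.$$
If $d^\perp>2j$ and $b$ is uniform, then
$$2^{\operatorname{rk}S}\ge\sum_{i\le j}\binom{|S|}{i},\qquad \mathbb E f_S(b)^{2j}\le\frac{(2j-1)!!}{|S|^j}. \tag{3}$$
The first inequality holds because sums of at most $j$ points are distinct. The second is the usual bound for independent signs. In particular, $2^{\operatorname{rk}S}\ge|S|^2/2$.

Put $\ell=\lceil\log m\rceil$. Theorem 1 is vacuous unless $\Lambda<m$. For large $C$, this inequality forces $m$ and $D$ to exceed any prescribed constant, and it implies $\log D\le\sqrt\ell$. To see the latter, note that either $\log N\le(\ell+1)^2$, or $\Lambda<m$ gives $\frac C2(\log\log N)^2<\ell$.

When $d^\perp\le12$, we use the following result. It is Lemma 1.10 in the arXiv version of Ben-Sasson, Lovett and Ron-Zewi [2]. Its hypothesis there, the polynomial Freiman–Ruzsa conjecture, was proved by Gowers, Green, Manners and Tao [10].

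*Theorem 4 (Approximate duality [2], [10]):* There is an absolute constant $\gamma$ with the following property. If $A,B\subset\mathbb F_2^p$ satisfy $|\mathbb E_{a\in A,b\in B}(-1)^{a\cdot b}|\ge2^{-\sqrt p}$, then there are $A'\subset A$ and $B'\subset B$, each of relative size at least $2^{-\gamma p/\log p}$, such that $a\cdot b$ is constant on $A'\times B'$.

Set
$$\delta=\begin{cases}0,&d^\perp\ge13,\\(\log\ell)^{-1/2},&\text{otherwise},\end{cases}\qquad \gamma'=16\gamma+1,\qquad\Gamma=2^{2\gamma'\delta\ell},\qquad h=D^{-2}.$$

*Definition 2 (Regular block):* A set $T\subset[m]$ of size $n$ and rank $d$ is *regular* if every nonempty $S\subset T$ satisfies the following conditions.

- (R1) If $\operatorname{rk}S<d$, then $|S|\le(1-1/D)n$.
- (R2) If $\operatorname{rk}S\le0.99d$, then $|S|\le n/D^2$.
- (R3) $|S|\le n\,2^{-\delta(\min(d,16\ell)-\operatorname{rk}S)}$.

Condition (R1) says that $G_T$ has minimum distance at least $n/D$. Condition (R3) is trivial when $\delta=0$.

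The next lemma is a density increment argument. A related decomposition of codes by rank and size appears in [12].

*Lemma 2:* The set $[m]$ can be partitioned into $L$ blocks, where $16\Gamma D^6L\le\Lambda$, so that every block with more than $k\Gamma D^6$ elements is regular.

*Proof:* Let $K=200\ln D$, $j_0=\log2k$, and
$$\psi(j)=\max(j,j_0)^K\,2^{\delta\min(j,16\ell)}.$$
From the set $R$ of remaining coordinates, remove a nonempty subset $T$ that maximizes $|T|/\psi(\operatorname{rk}T)$, and repeat.

Comparing $T$ with $R$ gives $|T|\ge|R|/Q$, where $Q=(D/j_0)^K2^{16\delta\ell}$. Hence $L\le Q\ln m+1\le QD$. Since $(D/j_0)^K=D^{200\ln(D/j_0)}$, the bound on $L$ follows.

Suppose that $n=|T|>k\Gamma D^6$. By (3), its rank satisfies $d\ge2j_0$, so both $d-1$ and $0.99d$ are at least $j_0$. For nonempty $S\subset T$, maximality gives $|S|/n\le\psi(\operatorname{rk}S)/\psi(d)$. This implies (R3). It also implies (R1) and (R2), because $(1-1/d)^K\le1-1/D$ and $0.99^K\le D^{-2}$. ∎

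In the next two lemmas, $T$ is regular of size $n$ and rank $d$, the set $S\subset T$ has at least $n/D$ elements, and $b$ is uniform in $G_T$. Put $\rho=\lceil0.99d\rceil$. The first lemma is an elementary relative of inequalities of Bloom [3] and Samorodnitsky [16].

*Lemma 3:* $\mathbb E(1+f_S(b))^\rho\le e$.

*Proof:* Sample $t_1,\dots,t_\rho$ independently and uniformly from $S$. Then
$$\mathbb E(1+f_S(b))^\rho=\mathbb E\prod_{i=1}^\rho(1+b_{t_i})=\mathbb E\,2^{\rho-\operatorname{rk}\{t_1,\dots,t_\rho\}}.$$
By (R2), the conditional probability that $t_i$ lies in the span of its predecessors is at most $1/D$. The last expectation is therefore at most $(1+1/D)^\rho\le e$. ∎

*Lemma 4:* If $\delta>0$, then $\Pr(f_S(b)>h)\le\max(m^{-6},\Gamma2^{-d})$.

*Proof:* Identify both $G_T$ and the span of $T$ with $\mathbb F_2^d$, so that $a_t=(-1)^{a\cdot t}$. Let $A=\{a:f_S(a)>h\}$. We will apply Theorem 4 with $p=16\ell$, which is allowed because $h\ge2^{-2\sqrt\ell}$. A subset $S'\subset S$ of the relative size supplied by that theorem satisfies
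$$|S'|/n\ge2^{-16\gamma\delta^2\ell}/D\ge2^{-\gamma'\delta^2\ell}. \tag{4}$$

Suppose first that $d\le16\ell$. Pad with zeros and apply Theorem 4 to $A$ and $S$. By (4) and (R3), $d-\operatorname{rk}S'\le\gamma'\delta\ell$. The set $A'$ lies in a coset of the annihilator of $S'$. Hence $|A'|\le2^{\gamma'\delta\ell}$ and $|A|\le\Gamma$.

Now let $d>16\ell$, and suppose that $\alpha=|A|2^{-d}>m^{-6}$. Choose a uniformly random linear map $\pi:\mathbb F_2^d\to\mathbb F_2^{16\ell}$, and put $A_\pi=\{a:\pi^Ta\in A\}$. Since $0\in A$, the expected density of $A_\pi$ is at least $\alpha$. Its density is therefore at least $\alpha/2$ with probability at least $\alpha/2>2^{-6\ell-1}$.

The probability that $\pi$ is not injective on $T$ is at most $2^{-14\ell}$. If $8\ell$ independent points have images of rank at most $7\ell$, then some $\ell$ of those images lie in the spans of their predecessors, and these spans have dimension at most $7\ell$. The probability that this happens for some $8\ell$ independent points of $T$ is at most
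$$m^{8\ell}\,2^{8\ell}\,2^{-9\ell^2}\le2^{8\ell-\ell^2}.$$
We can thus fix $\pi$ for which neither of these two events occurs and $|A_\pi|\ge2^{10\ell-1}$.

Apply Theorem 4 to $A_\pi$ and $\pi(S)$, obtaining $A'$ and $\pi(S')$. As $\delta$ is small, $|A'|\ge2^{9\ell}$. So $\pi(S')$ has rank at most $7\ell$, and consequently $\operatorname{rk}S'<8\ell$. Now (R3) gives $|S'|/n\le2^{-8\delta\ell}$, contradicting (4). ∎

## V. Dual certificates on a regular block

We use the least squares certificate of Fuchs [9], together with random signs as in [5], [17]. The main difficulty is that many codewords may be strongly correlated with the chosen ones.

*Proposition 1:* Let $T$ be regular of size $n$, and let $c_1,\dots,c_k$ be independent and uniform in $G_T$. With probability at least $1-k\Gamma D^6/n$, these vectors are linearly independent over $\mathbb R$, and there is $u\in\mathbb R^T$ such that
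$$\|u\|^2\le\frac{2k}n,\qquad\langle u,c_i\rangle=1\quad(i\le k),\qquad\langle u,c\rangle\le1-\frac1{100D}\quad\text{for all other }c\in G_T. \tag{5}$$

*Proof:* We may assume that $n>k\Gamma D^6$. Let $d=\operatorname{rk}T$. Since $-\mathbf 1\in G_T$, we may write $c_i=s_ib_i$, where the $b_i\in G_T$ and the signs $s_i$ are all independent and uniform.

Define two families of *test vectors* $v\in\mathbb R^k$, depending only on the $b_i$.

- Type I: for $c\in G_T$, put $v_i=f_T(cb_i)$.
- Type II: for $j\le k$ and $a\in G_T\setminus\{\mathbf 1\}$ with $f_T(a)>1/3$, put $v_j=0$ and $v_i=f_{\operatorname{supp}a}(b_ib_j)$ for $i\neq j$.

There are at most $4^D$ test vectors. Apart from the prescribed zero, the entries of each are independent copies of $f_S(b)$ for a set $S$ with $|S|\ge n/D$. Call an entry *heavy* if its modulus exceeds $h$, and write $v=v^{\rm heavy}+v^{\rm light}$.

**Step 1: heavy entries.** We claim that, except with probability $168k\Gamma D^5/n$,
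$$\|v^{\rm heavy}\|_1\le0.98\quad\text{for all $v$ of type II, and all $v$ of type I with }\|v\|_\infty\le\tfrac13. \tag{6}$$

Suppose first that $\delta>0$ and $2^d\le m^6$. By Lemma 4 and symmetry, each set $A_S=\{b:|f_S(b)|>h\}$ with $|S|\ge n/D$ has at most $2\Gamma$ elements. Hence
$$(A_T\cdot A_T)\ \cup\bigcup_{a\in A_T\setminus\{\mathbf 1\}}A_{\operatorname{supp}a}$$
has at most $8\Gamma^2$ elements. Since $2^d\ge n^2/2$, the probability that it contains some $b_ib_j$ with $i\ne j$ is at most $8(k\Gamma/n)^2$. Outside this event, a type I vector has at most one heavy entry and a type II vector has none. This gives (6).

In the remaining cases, either $d^\perp\ge13$, or $\delta>0$ and $2^d>m^6$. In both,
$$\Pr(|f_S(b)|>h)^{1/6}\le5\Gamma D^5/n,\qquad ek\le2^{d/6}. \tag{7}$$
This follows from (3) with $j=6$ in the first case, and from Lemma 4 and $2^{d/6}>m$ in the second. By Hölder's inequality, Lemma 3 and symmetry,
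$$\mathbb E\big[1_{\{|f_S(b)|>h\}}(1+|f_S(b)|)^{5\rho/6}\big]\le\frac{5\Gamma D^5}n(2e)^{5/6}\le q:=\frac{21\Gamma D^5}n .$$
Let $X(v)=\prod_{i\text{ heavy}}(1+|v_i|)^{5\rho/6}$. Then $X(v)\ge1$ and $\mathbb EX(v)\le(1+q)^k\le1+2kq$. Markov's inequality for $X(v)-1$ gives
$$\Pr(X(v)>Y)\le4kq/Y\qquad(Y\ge2).$$

There are $2^d$ vectors of type I. By Lemma 3 and (7), the number of type II is at most
$$ke\,2^d(4/3)^{-\rho}\le2^{d/6+0.59d}\le2^{0.76d}.$$
Take $Y=2^d$ and $Y=2^{0.76d}$, respectively, and note that $6d/(5\rho)<1.213$. Except with probability $8kq$, we obtain
$$\sum_{i\text{ heavy}}\log(1+|v_i|)\le\begin{cases}1.213&\text{for all $v$ of type I},\\0.922&\text{for all $v$ of type II}.\end{cases}$$
By concavity, $t\le0.804\log(1+t)$ on $[0,1/3]$ and $t\le\log(1+t)$ on $[0,1]$. This proves (6).

**Step 2: light entries.** For a fixed test vector, the variables $Y_i=(v_i^{\rm light}/h)^2$ are independent and lie in $[0,1]$. By (3), $\sum_i\mathbb EY_i\le kD^5/n\le1/2$. Since $e^t\le1+2t$ on $[0,1]$, we get $\Pr(\sum_i Y_i>4D)\le e^{1-4D}$. A union bound shows that, except with probability $1/n$, all test vectors satisfy
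$$\|v^{\rm light}\|^2\le4D^{-3}. \tag{8}$$

**Step 3: the Gram matrix.** This step follows the standard argument for independent isotropic columns [19]. Let $M=(f_T(b_ib_j))_{i,j}$, $H=M-I$, and $R_j=\sum_iH_{ij}^2$. By (3), $\mathbb ER_j\le k/n$ and $\operatorname{Var}R_j\le2k/n^2$. Therefore
$$\mathbb E\max_jR_j\le k/n+\Big(\sum_j\operatorname{Var}R_j\Big)^{1/2}\le3k/n.$$

For a uniformly random $J\subset[k]$ we have $H=4\,\mathbb E_J P_JHP_{J^c}$, where $P_J$ is the coordinate projection. Fix $J$ and condition on $(b_j)_{j\in J}$. The columns $g_i$, $i\notin J$, of $P_JHP_{J^c}$ are independent, with $\mathbb Eg_ig_i^T=P_JMP_J/n$ and $\|g_i\|^2\le R_i$.

Independent positive semidefinite $k\times k$ matrices $X_i$ satisfy [18]
$$\mathbb E\Big\|\sum X_i\Big\|\le2\Big\|\sum\mathbb EX_i\Big\|+O(\log2k)\,\mathbb E\max_i\|X_i\|.$$
Applying this to $X_i=g_ig_i^T$ and using Jensen's inequality gives
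$$\mathbb E\|H\|^2\le\frac{32k}n(1+\mathbb E\|H\|)+O\Big(\frac{k\log2k}n\Big).$$
Since $\|H\|\le1+\|H\|^2$ and $k/n$ is small, $\mathbb E\|H\|^2=O(kD/n)$. Thus $\|H\|\le1/D$ except with probability $O(kD^3/n)$.

**Step 4: the signs.** Fix the $b_i$ so that the conclusions of Steps 1–3 hold, and put $\beta=M^{-1}s$. Each of the quantities $\beta_j-s_j$ and $\langle\beta,v^{\rm light}\rangle$ is the inner product of $s$ with a fixed vector of norm at most $2/D$. There are at most $2\cdot4^D$ such quantities. By Hoeffding's inequality, they all have modulus at most $0.005$, except with probability $4^{D+1}e^{-\Omega(D^2)}\le1/n$. On this event,
$$|s_j\beta_j-1|\le0.005\quad\text{for all }j,\qquad|\langle\beta,v\rangle|\le0.99\quad\text{for all $v$ covered by (6)}. \tag{9}$$
For large $D$, the four failure probabilities add up to at most $k\Gamma D^6/n$.

**Step 5: the certificate.** Since $M$ is invertible, the $c_i$ are linearly independent. Put $u=n^{-1}\sum_i\beta_ib_i$. Then $\langle u,c_i\rangle=1$ and $\|u\|^2=s^TM^{-1}s/n\le2k/n$. Let $c\in G_T$ differ from all the $c_i$.

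If $|f_T(cc_j)|\le1/3$ for all $j$, then (9), applied to the type I vector of $c$, gives $\langle u,c\rangle\le0.99$.

If $f_T(cc_j)>1/3$ for some $j$, put $a=cc_j$ and $S=\operatorname{supp}a$, so that $n/D\le|S|<n/3$. With $v$ the type II vector of $(j,a)$, we have
$$1-\langle u,c\rangle=\langle u,c_j-c\rangle=\frac{2|S|}n\big(s_j\beta_j+s_j\langle\beta,v\rangle\big)\in\Big[\frac1{100D},\frac43\Big]. \tag{10}$$

Finally, if $f_T(cc_j)<-1/3$ for some $j$, then either $-c=c_j$ or (10) applies to $-c$. In both cases $\langle u,c\rangle\le1/3$. ∎

When $\delta=0$, this proof uses only regularity, the dual distance of $G$, and the fact that $D$ exceeds an absolute constant.

## VI. Algorithmic implications

Draw the $k$ positions of the signal independently, with replacement. This changes any probability by at most $k^2/2N\le2(k/m)^2$. The signed columns, multiplied by $\sqrt m$, are now independent uniform words $c_1,\dots,c_k\in G$.

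*Proof of Theorem 1:* The change of model costs at most $\epsilon/4$. Take the partition of Lemma 2. Call a block *good* if it has more than $k\Gamma D^6$ elements and the conclusion of Proposition 1 holds for the restrictions of the $c_i$ to it. Call the other blocks *bad*. For a good block $T$, let $u_T$ be its certificate, extended by zeros.

Let $W\subset\mathbb R^m$ be the space of vectors whose restriction to each good block lies in the span of the restrictions of the $c_i$. Let $\Pi$ be the orthogonal projection onto $W$. Then
$$\dim W\le Z:=kL+\sum_{T\text{ bad}}|T|,\qquad\mathbb EZ\le2k\Gamma D^6L\le k\Lambda/8.$$
By Markov's inequality, each of the bounds
$$Z\le\frac{k\Lambda}{2\epsilon},\qquad\|\Pi z\|^2\le\frac{\sigma^2k\Lambda}{2\epsilon} \tag{11}$$
fails with probability at most $\epsilon/4$. The first bound implies that the good blocks cover $m'\ge m/2$ coordinates.

Put $z'=z-\Pi z$. This vector vanishes on the bad blocks, and its part $z'_T$ on a good block is orthogonal to every $c_i$. By the Gaussian tail bound, except with probability $L2^De^{-9D/2}\le\epsilon/4$,
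$$\langle z'_T,c\rangle\le3\sigma\sqrt{D|T|}\quad\text{for all good $T$ and all }c\in G. \tag{12}$$
Assume (11) and (12). All sums below run over good blocks.

For part 1, let $\lambda\ge\sqrt\Lambda$ and define
$$\tau'=\lambda\sigma\sqrt m-\sigma D^2\sum_T\sqrt{|T|},\qquad\tau_T=\sigma D^2\sqrt{|T|}+\tau'\frac{|T|}{m'},\qquad w=z'+\sum_T\tau_Tu_T.$$
Here $\tau'\ge0$, because $\sum_T\sqrt{|T|}\le\sqrt{Lm}$ and $D^4L\le\lambda^2$. Also $\sum_T\tau_T=\lambda\sigma\sqrt m$.

For large $D$ we have $\tau_T/(100D)\ge3\sigma\sqrt{D|T|}$. Thus (5) and (12) give $\langle\tau_Tu_T+z'_T,c\rangle\le\tau_T$ for every $c\in G$, with equality at each $c_i$. Summing over $T$ and using $G=-G$, we obtain $\Phi^Tw\in\lambda\sigma\,\partial\|x\|_1$. Moreover,
$$\Big\|\sum_T\tau_Tu_T\Big\|^2\le2k\sum_T\frac{\tau_T^2}{|T|}\le2k\Big(2\sigma^2D^4L+\frac{2\tau'^2}{m'}\Big)\le12k\lambda^2\sigma^2.$$
Since $y-\Phi x-w=\xi+\Pi z-\sum_T\tau_Tu_T$, part 1 follows from Lemma 1.

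For part 2, let $u^*$ be the average of the $u_T$. For all $c\in G$ we have $\langle u^*,c\rangle\le1$. Equality holds exactly when, on each good block, $c$ agrees with one of the $c_i$. Such a word lies in $W$. If $\Phi x'=\Phi x$, then
$$\|x'\|_1\ge\sqrt m\,\langle u^*,\Phi x'\rangle=\|x\|_1. \tag{13}$$
Equality requires every signed column used by $x'$ to maximize $\langle u^*,\cdot\rangle$. Hence $x$ is a minimizer, and every minimizer uses only columns in $W$.

At an extreme minimizer, the columns used are linearly independent. Otherwise one could move in both directions along a null vector, on which the objective is locally affine and hence constant. An extreme minimizer therefore has at most $\dim W$ nonzero entries. ∎

*Proof of Theorem 2:* Here $D=O(\log m)$, and $\Lambda$, $L$ and $\Gamma$ are $m^{o(1)}$. Call a block *large* if it has at least $n_1=m^{1-\eta/10}$ elements. The large blocks are regular and cover $m_1=(1-o(1))m$ coordinates. For a large block $T$, let $H_T\subset\mathbb F_2^D$ be its span. By (3), $|H_T|\ge(n_1/3)^3$.

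Call a subspace $V$ *basic* if it is a sum of at most $2D/\log m=O(1)$ of the $H_T$. There are $m^{o(1)}$ basic subspaces. Say that $T$ is *near* $V$ if $|H_T\cap V|\ge|H_T|/\sqrt m$, and let $U(V)$ be the union of the large blocks near $V$.

With probability $1-o(1)$, the following four statements hold.

(a) All large blocks are good. This follows from Proposition 1 and a union bound.

(b) $|f_T(c_ic_j)|\le1/\log m$ for all large $T$ and $i\ne j$. By the fourth moment bound in (3), the failure probability is $m^{o(1)}k^2/n_1^2$.

(c) If $V$ is basic and a large block $T$ is near $V$, then the characters $c_1,\dots,c_k$ have distinct restrictions to $H_T\cap V$. The failure probability is $m^{o(1)}k^2\sqrt m/n_1^3$.

(d) There are no $j\ge2$, distinct indices $i_1,\dots,i_j$, nonempty sets $U_1,\dots,U_j$ of the form $U(V)$ with $V$ basic, and $c\in G$, such that $c=c_{i_p}$ on $U_p$ for all $p$ and
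$$\sum_p\operatorname{rk}U_p\ge\tfrac32\big(D-\log(2/\eta)\big). \tag{14}$$

To verify (d), fix the indices and sets. The probability that a suitable $c$ exists is at most
$$2^{D-\sum_p\operatorname{rk}U_p}\le\frac2\eta\prod_p2^{-\operatorname{rk}U_p/3}\le\frac2\eta\Big(\frac3{n_1}\Big)^j.$$
There are at most $(km^{o(1)})^j$ choices, and the sum over $j$ is $o(1)$.

Assume (a)–(d), and let $u^*$ be the average of the certificates of the large blocks. By (13) and the linear independence of the $c_i$, it suffices to show that $\langle u^*,c\rangle=1$ only for $c\in\{c_1,\dots,c_k\}$.

Take such a word $c$. On each large block it agrees with exactly one $c_i$; give that block the label $i$. For each label $i$ that occurs, let $U_i$ be the union of its blocks.

We first show that $U_i=U(V)$ for a basic $V$. Start with $V=0$. As long as some block $T$ of label $i$ is not near $V$, add $H_T$ to $V$. Each addition raises the dimension by more than $\frac12\log m$, so the final $V$ is basic. The characters $c$ and $c_i$ agree on $V$. By (c), no block with another label is near $V$. Hence $U_i=U(V)$.

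Write $f=f_{[m]}$, so that $|f(a)|\le\mu$ for $a\in G\setminus\{\pm\mathbf 1\}$. If only one label $i$ occurs, then $f(cc_i)=1-o(1)$, and $c=c_i$ as required.

Suppose that at least two labels occur. For each of them, (b) gives $c\ne\pm c_i$ and
$$|U_i|/m=f(cc_i)+o(1)\le\tfrac12-\eta+o(1).$$
We can therefore divide the labels into three groups, each covering at most $m_1/2$ coordinates: take a maximal initial segment with this property, then the next label, then the rest. Any two groups together cover a set $U$ with $|U|\ge m_1/2\ge(\mu+\eta/2)m$.

Let $G_0$ be the subgroup of words equal to 1 on $U$. The average of $f$ over $G_0$ is the fraction of coordinates on which $G_0$ is trivial, so it is at least $|U|/m$. This average is also at most $\mu+1/|G_0|$. Thus $|G_0|\le2/\eta$, which means that $\operatorname{rk}U\ge D-\log(2/\eta)$. Adding these inequalities for the three pairs of groups and using subadditivity of rank gives (14). This contradicts (d). ∎

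*Proof of Theorem 3:* Here $G=RM(r,\nu)$ has dual distance $2^{r+1}\ge16$, so we take $\delta=0$ and $\Gamma=1$. Its dimension is $D=\sum_{i\le r}\binom\nu i=\log2N$. We check that $[m]$ itself is regular.

Condition (R1) holds because the minimum distance is $m/2^r\ge m/D$. For (R2), we use the fact that any $2^p$ coordinates of $RM(r,\nu)$ have rank at least $\sum_{i\le r}\binom pi$ [11]. Take $j=\lceil2\log D\rceil=O(r\log\nu)$. If $\gamma_0$ is small enough, a set of more than $m/D^2$ coordinates has rank at least
$$\sum_{i\le r}\binom{\nu-j}i\ge\Big(1-\frac{jr}\nu\Big)D>0.99D.$$
The first inequality holds because each variable occurs in at most a fraction $r/\nu$ of the monomials.

Proposition 1 and (13) now give uniqueness. The error from sampling with replacement is absorbed in the stated probability. ∎

## VII. Examples: the hypotheses are necessary

*Theorem 5:* Fix $l\ge6$. Each of the following occurs for arbitrarily large $m$, with $N\le m^{O(l)}$.

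1. There is a linear code with $d^\perp=4$ and a generic signal with $k=O(\sqrt m)$ for which, with $\xi=0$ and probability at least $1/10$, one has $\|\Phi\hat x-\Phi x\|^2\ge\sigma^2m/4$ for all $\lambda>0$.
2. The same lower bound holds for a nonlinear code with $d^\perp>l$ and $k=O(\log m)$.
3. There is a linear code with $d^\perp>l$ and $\mu=\frac12+o(1)$ for which a generic signal with $k\ge3$ is the unique minimizer of (1) with probability $o(1)$.

*Proof:* For parts 1 and 2, take $\mathcal C=\mathcal C_1\times\mathcal C_2$, where the factors have length $n=m/2=2^\nu$, span $\mathbb R^n$, and are closed under negation. Let $\|\cdot\|_{(j)}$ be the norm with unit ball $\operatorname{conv}\mathcal C_j$. The fitted vector $\hat p=\Phi\hat x$ minimizes
$$\tfrac12\|y-p\|^2+\lambda\sigma\sqrt m\,\max\big(\|p_1\|_{(1)},\|p_2\|_{(2)}\big).$$

Give all nonzero entries of $x$ the same magnitude, and suppose that $p=\Phi x$ satisfies
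$$\|p_2\|_{(2)}<\|p_1\|_{(1)}. \tag{15}$$
If $\hat p$ also satisfies (15), then $\hat p_2=y_2$. The squared error is then at least $\|z_2\|^2$, which exceeds $\sigma^2m/4$ with probability $1-o(1)$. If $\hat p$ does not satisfy (15), the error is at least a positive multiple of the magnitude, independently of $\lambda$. There are finitely many signed supports, so one sufficiently large magnitude works for all of them. It remains to bound the probability of (15). As before, we may sample the positions with replacement.

For part 1, let both factors be $RM(1,\nu)$, and let $k=\lceil\sqrt n\rceil$. Each unit ball is a cross-polytope. The average of $k$ of its vertices has norm 1 if no two are antipodal, and norm less than 1 otherwise. The events that a given pair is antipodal are pairwise independent, and their probabilities sum to $1/4+o(1)$. By the Bonferroni inequalities, (15) has probability at least $\frac34(\frac14-\frac1{32})-o(1)>0.16$.

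For part 2, let $B$ be the dual of an extended BCH code of fixed designed distance greater than $l$. It contains $-\mathbf 1$, has $n^{O(l)}$ words, and has minimum distance $n/2-O(\sqrt n)$ [13]. Let $F$ be the group of all sign changes on the first $3\nu$ coordinates, and let $E$ be the set of sign changes of a single coordinate. Put
$$\mathcal C_1=B,\qquad\mathcal C_2=B\cdot(F\cup E),\qquad k=2\nu.$$
Both factors are unions of cosets of $B$, so $d^\perp>l$. By Theorem 1, the average of the first halves of the signed words has norm 1 with probability $1-o(1)$.

Also with probability $1-o(1)$, all second halves have the form $b_ig_i$ with $b_i\in B$ and $g_i\in F$, and every coordinate takes both signs among the $b_i$ and among the $b_ig_i$. Let $\bar c$ be the average of the $b_ig_i$. Choose $i$ uniformly, and replace the first $3\nu$ coordinates of $b_i$ by independent signs with means $\bar c_t\in(-1,1)$. This represents $\bar c$ as a convex combination of words of $\mathcal C_2$ in which every $b_i$ has positive weight. Shifting weight from the $b_i$ to their single-coordinate sign changes moves $\bar c$ in both directions along every axis. So $\bar c$ is an interior point of $\operatorname{conv}\mathcal C_2$, and (15) holds.

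For part 3, let $B'$ be the dual of the corresponding unextended BCH code. Its words other than $\mathbf 1$ have mean $O(m^{-1/2})$ [13]. The code $B'\times B'$ therefore has $\mu=\frac12+o(1)$ and $d^\perp>l$. Pick three positions of the support at random. With probability $1-o(1)$, their first halves are distinct and so are their second halves. Two of them, say $(a,b)$ and $(a',b')$, carry the same sign. Moving a little weight from these to $(a,b')$ and $(a',b)$ preserves the sketch and does not increase the $\ell_1$ norm. ∎

## References

[1] A. Barg, A. Mazumdar, and R. Wang, "Random subdictionaries and coherence conditions for sparse signal recovery," arXiv:1303.1847.

[2] E. Ben-Sasson, S. Lovett, and N. Ron-Zewi, "An additive combinatorics approach relating rank to communication complexity," *J. ACM*, vol. 61, no. 4, 2014; arXiv:1111.5884.

[3] T. F. Bloom, "A quantitative improvement for Roth's theorem on arithmetic progressions," *J. London Math. Soc.*, vol. 93, 2016, pp. 643–663.

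[4] R. Calderbank and S. Jafarpour, "Reed Muller sensing matrices and the LASSO," arXiv:1004.4949.

[5] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009, pp. 2145–2177.

[6] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211.

[7] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012, pp. 805–849.

[8] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[9] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, 2004, pp. 1341–1344.

[10] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025, pp. 515–549.

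[11] P. Keevash and B. Sudakov, "Set systems with restricted cross-intersections and the minimum rank of inclusion matrices," *SIAM J. Discrete Math.*, vol. 18, 2005, pp. 713–727.

[12] S. Khanna, A. Putterman, and M. Sudan, "Code sparsification and its applications," *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 2024.

[13] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[14] A. Mazumdar and A. Barg, "Statistical RIP sampling matrices and robust recovery."

[15] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016, pp. 965–1029.

[16] A. Samorodnitsky, "An upper bound on $\ell_q$ norms of noisy functions," *IEEE Trans. Inform. Theory*, vol. 66, 2020, pp. 742–748.

[17] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008, pp. 1–24.

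[18] J. A. Tropp, "The expected norm of a sum of independent random matrices: an elementary approach," in *High Dimensional Probability VII*, Birkhäuser, 2016.

[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[20] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Statist.*, vol. 11, 2017, pp. 752–799.
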